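# Safety Under State Uncertainty of Unknown Size: The Optimal Gain for Barrier Functions of Relative Degree One Is Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Control Barrier Functions keep a system safe under small state estimation errors without using a bound on those errors. This paper determines what can be guaranteed when the errors may be of any size. We consider control affine systems with unconstrained inputs and an $\mathcal L$-Lipschitz Control Barrier Function (CBF) $h$ with compact super-level sets and relative degree one on $\{h\le 0\}$. We construct a controller with memory that does not know the error bound $\delta$. It keeps the safe set invariant for small $\delta$, and guarantees $h(x(t))\ge -4\mathcal L\delta$ for every $\delta$ and every safe initial state. The constant $4$ is optimal over this class, even among causal controllers that know $\delta$. The class also contains a polynomial system on which every static feedback diverges under a bounded error. With an arbitrarily small offset, the bound extends to bracket-generating systems with any drift and to systems with additive disturbances.

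## 1 Introduction

Control Barrier Functions (CBFs) [1] enforce safety through an inequality on the input whose coefficients depend on the state. In practice the controller sees only an estimate of the state, and the size $\delta$ of the estimation error is often unknown. Previous work on this problem follows two approaches.

The first assumes a known set containing the state and enforces the CBF inequality on all of it. This has been done using Lipschitz bounds [2], observers [3], duality [4] and worst-case drift terms [5]. The resulting constraints can become infeasible as the uncertainty grows. Recursive CBFs [6] restore feasibility on a subset of the safe set, for single-input systems in which an iterated derivative $L_g^\gamma h$ has a fixed sign.

The second approach uses no bound on the error. Building on [7,8], Nanayakkara, Ames and Tabuada [9] introduced Robust CBFs (R-CBFs), whose parameters are adapted online in [10]. They asked for one controller that keeps the safe set safe for small $\delta$ and an inflated set safe for larger $\delta$. Their main theorem provides this up to a threshold that depends on the sensitivity of the controller. Their guarantee for all $\delta$ requires a globally Lipschitz controller, which need not exist.

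The same difficulty is known in stabilization. Stabilizability does not imply that a continuous static feedback can tolerate measurement errors globally [11]. Positive results for large errors cover strict feedback systems [12], scalar systems [13], and a class of systems with unknown high-frequency gain [14]. The hybrid designs for more general systems in [15,16] concern sufficiently small errors.

The main contribution of this paper is to solve the problem of [9], allowing the controller to have memory, for CBFs with compact super-level sets and relative degree one on $\{h\le0\}$, under unconstrained inputs. When $h$ is $\mathcal L$-Lipschitz we show that:

1. one controller guarantees $h\ge-4\mathcal L\delta$ from every safe initial state and for all $\delta$, however fast the vector fields grow or oscillate;
2. no smaller constant is valid for the whole class, even if $\delta$ is known;
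3. static feedback cannot guarantee any finite constant for the whole class.

Thus knowledge of $\delta$ does not improve the worst-case gain, while memory reduces it from infinity to four.

The controller does not try to infer from the estimate which input is safe. It tries a finite list of short maneuvers and undoes those that fail. Running a driftless system backwards is the idea behind Coron's return method [17], and trying candidates in a fixed order comes from switching adaptive control [18,19]. What is added here is a set of stopping rules that bounds the entire transient at an unknown noise level, together with a matching lower bound. The inputs may be large and the list long, so the results describe what is achievable and are not a ready implementation.

Section 2 fixes notation and recalls R-CBFs. Section 3 contains the construction, its extensions and the lower bound. Section 4 compares the result with R-CBFs.

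## 2 Preliminaries and Background

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $B_r$ for the closed ball of radius $r$ about the origin, $\mathbf d(x,C)$ for the distance from $x$ to a set $C$, and $[a]_+=\max\{a,0\}$. The Lie derivatives of $h$ are $L_fh=\nabla h\cdot f$ and $L_gh=\nabla h\cdot g$. The class $\mathcal K^e_\infty$ consists of the increasing homeomorphisms of $\mathbb R$ that fix $0$.

### 2.2 Background

Consider the system:
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
where $f$ and $g$ are known and locally Lipschitz. An *estimate* is a right-continuous, locally bounded signal $\hat x:[0,t_{\max})\to\mathbb R^n$, with $t_{\max}\le\infty$. Nothing is assumed about how it is produced.

**Definition 1.** A *controller* assigns to each estimate a locally integrable input, in such a way that the input on $[0,t]$ depends only on the estimate on $[0,t]$. A *closed-loop solution* is a pair $(x,\hat x)$ in which $x$ solves (1) under the input assigned to $\hat x$. It has *uncertainty* $\delta$ if:
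$$\|\hat x(t)-x(t)\|\le\delta\qquad\text{for all }t. \tag{2}$$
The controller is *well posed* if, for every $x(0)=x_0$ and every bounded right-continuous $e$, there is a unique maximal closed-loop solution with $\hat x=x+e$, and this solution is either defined for all $t\ge0$ or unbounded.

This definition allows time-varying, dynamic and hybrid controllers. A controller of the form $u=k(\hat x)$ is called *static*.

### 2.3 Control Barrier Functions

Let $S=\{x:h(x)\ge0\}$ be non-empty and let $S_\beta=\{x:h(x)\ge-\beta\}$. A $C^1$ function $h$ is a CBF if, for some $\alpha\in\mathcal K^e_\infty$, we have $L_fh+\alpha(h)>0$ wherever $L_gh=0$. Our central results concern the following class.

**Assumption 1.** The function $h$ is $C^1$, its super-level sets are compact, and $L_gh(x)\ne0$ whenever $h(x)\le0$.

Under Assumption 1, $\{L_gh=0\}$ is a compact subset of $\{h>0\}$. Hence $h$ is a CBF for a sufficiently steep linear $\alpha$, and there is $c>0$ such that $L_gh\neq0$ on $\{h\le c\}$.

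For any CBF and any $\gamma_1,\gamma_2>0$, a partition of unity yields a smooth $k$ satisfying the R-CBF inequality:
$$L_fh+L_gh\,k+\alpha(h)\ge\gamma_1\|L_gh\|+\gamma_2\|L_gh\|^2 . \tag{3}$$
We use the following parts of Theorems 1 and 2 of [9].

**Lemma 1.** *Let $k$ be locally Lipschitz and satisfy (3).*

1. *Under $u=k(x)+d(t)$ with $\|d\|\le\bar d$, the set $\{h\ge\alpha^{-1}(-[\bar d-\gamma_1]_+^2/(4\gamma_2))\}$ is forward invariant.*
2. *If the super-level sets of $h$ are compact, there is $\delta_1>0$ such that $S$ is forward invariant under $u=k(\hat x)$ whenever (2) holds with $\delta\le\delta_1$.*

## 3 Main Result

We study the problem of [9] in the following form.

**Problem.** Design a well-posed controller, independent of $\delta$, such that closed-loop solutions starting in $S$ with uncertainty $\delta$ remain in $S$ when $\delta$ is small, and remain in a set $S_{\beta(\delta)}$, with $\beta(\delta)<\infty$, for every $\delta$.

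We require only that $S_{\beta(\delta)}$ contain the solutions that start in $S$. It need not itself be forward invariant.

The property that makes the problem solvable concerns the driftless system:
$$\dot\zeta=g(\zeta)v. \tag{4}$$

**Definition 2.** A continuous function $h$ is *liftable to the level* $c\in\mathbb R$ if, for every $x$ with $h(x)<c$ and every $\eta>0$, there is a piecewise constant $v:[0,1]\to\mathbb R^m$ for which the solution of (4) from $x$ exists on $[0,1]$ and satisfies:
$$h(\zeta(\sigma))>h(x)-\eta\quad\text{for all }\sigma\in[0,1],\qquad h(\zeta(1))>c-\eta .$$

**Proposition 1.**

1. *If $h$ is $C^1$ with compact super-level sets and $L_gh\ne0$ on $\{h\le c\}$, then $h$ is liftable to $c$.*
2. *Let $g$ be smooth and bracket generating, i.e., its columns and their iterated Lie brackets span $\mathbb R^n$ at every point. Then $-\mathbf d(\cdot,C)$ is liftable to $0$ for every non-empty closed set $C$.*

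**Proof.** (1) The feedback $v=L_gh^\top/\|L_gh\|^2$ is continuous on $\{L_gh\ne0\}$ and gives $\dot h=1$ in (4). By Peano's theorem there is a solution from $x$. It stays in the compact set $\{h(x)\le h\le c\}$, and so continues, until it reaches the level $c$. Rescale time to $[0,1]$ and approximate the resulting continuous input uniformly by piecewise constant ones. The corresponding solutions converge uniformly.

(2) By the Chow–Rashevskii theorem [20], any two points of a connected open set are joined, inside that set, by a solution of (4) with piecewise constant input. Apply this to the open $\eta$-neighborhood of the segment from $x$ to a nearest point of $C$. ∎

In Section 3.1 we build a search routine for one guess $s$ of the uncertainty. In Section 3.2 we combine these routines into a controller.

### 3.1 Reversible Search

The first step is that a fast maneuver can be undone without knowing the state.

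**Lemma 2.** *Suppose that $\|f\|\le M$ and $g$ is $\Lambda$-Lipschitz on $B_{\varrho+1}$. Let $v:[0,1]\to\mathbb R^m$ be piecewise constant with $\|v\|\le\bar v$, let $E=e^{\Lambda\bar v}$, and let $T>0$ and $a\le b\le a+T$. Apply to (1) the input:*
$$u(t)=\tfrac1T\,v\big(\tfrac{t-a}{T}\big)\ \text{ on }[a,b),\qquad u(t)=-u(2b-t)\ \text{ on }(b,2b-a). \tag{5}$$

1. *If $x([a,b])\subset B_\varrho$ and $2MTE<1$, then $\|x(b+\sigma)-x(b-\sigma)\|\le2MTE$ for $0\le\sigma\le b-a$.*
2. *If $\zeta$ solves (4) in $B_\varrho$ and $D=(\|x(a)-\zeta(0)\|+MT)E<1$, then $\|x(t)-\zeta(\frac{t-a}T)\|\le D$ on $[a,b]$.*

**Proof.** Let $w(\sigma)=x(b+\sigma)-x(b-\sigma)$. Then $w(0)=0$, and while $\|w\|\le1$:
$$\|w'(\sigma)\|\le2M+\frac{\Lambda\bar v}{T}\|w(\sigma)\| .$$
Gronwall's inequality gives $\|w\|\le2MTE<1$, so the bound persists on the whole interval. The second claim follows in the same way, with $M$ in place of $2M$. ∎

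Let $h$ be continuous and liftable to $c$. Fix $\mathcal L,\tau>0$ and $\eta\in(0,1]$, and define the *deficit*:
$$V(x)=[c-h(x)]_+/\mathcal L .$$
We consider closed-loop solutions that satisfy:
$$\|\hat x-x\|\le\delta,\qquad |h(\hat x)-h(x)|\le\mathcal L\delta . \tag{6}$$
Along these, $|V(\hat x)-V(x)|\le\delta$. If $h$ is $\mathcal L$-Lipschitz, (6) is the same as (2).

For positive integers $r$ and $j$ we now define the routine $\mathrm{Search}(r,j)$. Put $s=j\eta$ and $\nu=2^{-j}\eta$. None of the following choices involves $\delta$.

*Maneuvers.* The inequalities in Definition 2 are strict, so an input that works at one state works at all nearby states. Where $V=0$ we may use $v=0$. By compactness there are piecewise constant inputs $v_1,\dots,v_N$ and a radius $R\ge r+s$ with the following property. For each $x\in B_{r+s}$, some $v_i$ produces a solution of (4) from $x$ such that:
$$\zeta([0,1])\subset B_R,\qquad \max_\sigma V(\zeta(\sigma))<V(x)+\eta,\qquad V(\zeta(1))<\eta . \tag{7}$$

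*Radii.* Set:
$$R_1=R+s+2,\qquad R_2=R_1+6s+1,\qquad \Delta=s+\max_{B_{R_2}}V,\qquad \varrho=R_1+\Delta .$$

*Speed.* Take $M$, $\Lambda$ and $E$ as in Lemma 2 for this $\varrho$, with $\bar v$ bounding all the $v_i$. Choose $\omega\in(0,1)$ such that $V$ differs by at most $\nu$ at points of $B_{\varrho+1}$ that are at most $\omega$ apart. Choose $T>0$ such that:
$$(2N+1)MTE^2\le\omega,\qquad 2NT\le2^{-j-1}\tau . \tag{8}$$

*The routine.* For $i=1,\dots,N$ in turn, perform a *trial*, which is the input (5) with $v=v_i$ and $a$ the current time. The *forward leg* ends at the first time $b\ge a$ at which:
$$V(\hat x)\ge3s,\quad\text{or}\quad\|\hat x\|\ge R_1,\quad\text{or}\quad b=a+T .$$
The *return leg* then follows. Two rules take priority at all times, including the initial time:

- the search ends in *success* as soon as $V(\hat x)\le s$;
- otherwise, it is *interrupted* and ends as soon as $\|\hat x\|\ge R_2$.

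If neither rule applies, the search ends after trial $N$. It lasts at most $2^{-j-1}\tau$.

**Lemma 3.** *Let (6) hold and let $W\ge2\delta$. Suppose that $\mathrm{Search}(r,j)$ starts at a time $t_0$ with $\|\hat x(t_0)\|\le r$ and $V(x(t_0))\le W$. Then:*

1. *throughout the search, $V(x)\le\max\{W,3s+\delta\}+\nu$;*
2. *at its end, $V(x)\le s+\delta$ in case of success, and $V(x)\le W+\nu$ otherwise;*
3. *if $3s\ge W+\delta+6\eta$, the search succeeds.*

**Proof.** The bound at a success follows directly from (6). For the remaining claims we distinguish two cases.

*Case $\delta>\Delta$.* At time $t_0$, and at all times before the search ends, we have $\|\hat x\|<R_2$. Hence:
$$V(x)\le V(\hat x)+\delta\le\Delta+\delta\le2\delta\le W .$$
Since $x$ is continuous, this also holds at the final time, which proves the first two claims. The hypothesis of the third implies $s>\delta$, which is impossible here because $\Delta\ge s$.

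*Case $\delta\le\Delta$.* Trials of zero length do not move the state. On a forward leg of positive length, the stopping rule and (6) give $V(x)\le3s+\delta$ and $\|x\|\le R_1+\delta\le\varrho$. By continuity these bounds also hold at the end of the leg. By Lemma 2(1) and (8), the return leg stays within $2MTE\le\omega$ of the forward leg. Therefore, on every trial of positive length:
$$V(x)\le3s+\delta+\nu,\qquad\|x\|\le R_1+\delta+1 . \tag{9}$$
This proves the first claim.

Each completed trial displaces the state by at most $2MTE$. Every trial thus starts within $2NMTE\le\omega$ of $x(t_0)$. If all trials are completed, the search also ends within this distance, and then $V(x)\le W+\nu$.

An interruption cannot occur at $t_0$, since $r<R_2$. If one occurs later, (9) gives:
$$R_1+6s+1\le\|\hat x\|\le R_1+2\delta+1 .$$
Hence $\delta\ge3s$, and (9) yields $V(x)\le2\delta+\nu\le W+\nu$. This proves the second claim.

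Finally, let $3s\ge W+\delta+6\eta$. Then $s\ge\delta+2\eta$, so there is no interruption, and $x(t_0)\in B_{r+s}$. Choose $v_i$ and $\zeta$ satisfying (7) for $x(t_0)$. Unless the search has already succeeded, it reaches trial $i$. By Lemma 2(2), the forward leg of that trial follows $\zeta$ to within $(2NMTE+MT)E\le\omega$. Along this leg:
$$V(\hat x)<W+\eta+\nu+\delta<3s,\qquad\|\hat x\|\le R+1+\delta<R_1 .$$
So only a success can cut the leg short. If the leg is completed, then at its end $V(\hat x)<\eta+\nu+\delta\le s$, and the search succeeds. ∎

**Remark 1.** The interruption rule is what removes the need for growth conditions on $f$ and $g$. The speed $1/T$ is adequate only when $\delta\le\Delta$. For larger $\delta$ the return leg may be inaccurate, but then boundedness of $\hat x$ alone gives $V(x)\le2\delta$.

### 3.2 Measurement Errors of Unknown Size

**Theorem 1.** *Let $h$ be continuous and liftable to $c$, let $k_d:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz, and let $\mathcal L,\varepsilon,\tau>0$. There is a well-posed controller such that:*

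1. *$u(t)=k_d(\hat x(t))$ whenever $h(\hat x(t))\ge c$;*
2. *for every $\delta\ge0$, every closed-loop solution satisfying (6) obeys, on its interval of definition:*
$$h(x(t))\ge c-4\mathcal L\delta-\varepsilon-3^{-\lfloor t/\tau\rfloor}\,[\,c-2\mathcal L\delta-h(x_0)\,]_+ . \tag{10}$$

*If the super-level sets of $h$ are compact, maximal solutions satisfying (6) are defined for all $t\geq0$.*

**Proof.** Let $\eta=\min\{1,\varepsilon/(19\mathcal L)\}$.

*The controller.* We need one more routine, $\mathrm{Rest}(r)$. It applies $u=k_d(\hat x)$ until a time $\tau_r$ has elapsed or $\|\hat x\|\ge r+1$. To choose $\tau_r$, let $\Delta'=\max_{B_{r+1}}V$ and let $M'$ bound $\|f(x)+g(x)k_d(y)\|$ for $x\in B_{r+1+\Delta'}$ and $y\in B_{r+1}$. Take $\tau_r\in(0,\tau/2]$ such that $V$ differs by at most $\eta$ at points of $B_{r+1+\Delta'}$ that are at most $M'\tau_r$ apart.

Under (6), a rest that starts at $t_0$ with $\|\hat x(t_0)\|\le r$ satisfies:
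$$V(x)\le\max\{V(x(t_0))+\eta,\ 2\delta\} . \tag{11}$$
Indeed, if $\delta\le\Delta'$, then $x$ stays in $B_{r+1+\Delta'}$ and the first bound holds. If $\delta>\Delta'$, then $V(x)\le\Delta'+\delta\le2\delta$.

The controller operates in consecutive *rounds*. A round runs $\mathrm{Search}(r,j)$ for $j=1,2,\dots$ until one succeeds, and then runs $\mathrm{Rest}(r)$. When a routine starts at time $t$, its argument $r$ is the least positive integer with $\sup_{[0,t]}\|\hat x\|\le r$. A round lasts at most $\sum_{j\ge1}2^{-j-1}\tau+\tau/2=\tau$. While a search is running we have $V(\hat x)>0$, which proves the first claim.

*Well-posedness.* Consider a bounded time interval on which $\hat x$ is bounded. There $r$ is bounded. So is $j$, because a search with $j\eta\ge\sup V(\hat x)$ succeeds at once. Each rest that ends early increases $r$, and all other rests have lengths bounded away from zero. The interval therefore contains finitely many routines, and the input is bounded on it. Thus we have a controller in the sense of Definition 1.

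Now let $\hat x=x+e$, with $e$ bounded and right-continuous. On each leg or rest, (1) is a Carathéodory equation that is locally Lipschitz in $x$. Its solution is unique, and it stays bounded because $\hat x$ does. Each stopping time is a deadline or the first entrance time of a right-continuous signal into a closed set, so it is attained. Concatenation gives a unique maximal solution. By the previous paragraph, this solution can end in finite time only if $\hat x$, and hence $x$, is unbounded.

*The bound.* Let round $l=0,1,\dots$ start at $t_l$, and put $W_l=\max\{V(x(t_l)),2\delta\}$. By Lemma 3(2) and $\sum_j2^{-j}\eta=\eta$, every search in this round starts with $V(x)\le W_l+\eta$. By Lemma 3(3), a search succeeds if $3s\ge W_l+\delta+7\eta$. Since $s$ increases in steps of $\eta$, every search of the round has:
$$3s\le W_l+\delta+10\eta .$$
At the success, $V(x)\le s+\delta\le(W_l+4\delta+10\eta)/3$. Note also that $(W_l+4\delta)/3\ge2\delta$. Lemma 3(1) and (11) therefore give:
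$$V(x)\le W_l+2\delta+11\eta\ \text{ during round }l,\qquad W_{l+1}\le\frac{W_l+4\delta}{3}+5\eta .$$
By induction, $W_l\le2\delta+8\eta+3^{-l}(W_0-2\delta)$. Hence, during round $l$:
$$V(x)\le4\delta+19\eta+3^{-l}(W_0-2\delta).$$
If $t\in[t_l,t_{l+1})$, then $t<(l+1)\tau$ and so $l\ge\lfloor t/\tau\rfloor$. Since $h\ge c-\mathcal LV$, we obtain (10). When the super-level sets are compact, (10) bounds $x$, which gives the last statement. ∎

**Remark 2.** The constant arises in four steps. With the correct guess $s\approx\delta$, a state is accepted when its measured deficit is $\delta$. Its true deficit may then be $2\delta$. A good maneuver from that state may show a deficit of $3\delta$, so readings up to $3\delta$ must be tolerated. A bad maneuver with such a reading may have a true deficit of $4\delta$.

**Remark 3.** For compact super-level sets, liftability is also necessary if the conclusion of Theorem 1 is to hold for every drift. Take $f=0$ and $\delta=0$ in (10), stop at a large time, rescale time, and approximate the input in $L^1$ by piecewise constant ones. This gives Definition 2.

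We now combine Theorem 1 with an R-CBF. This removes the offset $\varepsilon$ and keeps almost the entire range of errors for which Lemma 1 gives exact safety.

**Theorem 2.** *Let $h$ satisfy Assumption 1 and be $\mathcal L$-Lipschitz. Let $k$ and $\delta_1$ be as in Lemma 1, and let $0<\delta_0<\delta_1$. There is a well-posed controller such that, for every closed-loop solution with $x_0\in S$ and uncertainty $\delta$:*

1. *if $\delta<\delta_0$, then $u=k(\hat x)$ and $x(t)\in S$ for all $t$;*
2. *for every $\delta\ge0$, we have $h(x(t))\ge-4\mathcal L\delta$ for all $t$.*

*In particular, maximal solutions from $S$ are defined for all $t\ge0$ and are bounded.*

**Proof.** By Section 2.3 and Proposition 1, $h$ is liftable to some $c>0$. Let:
$$\varepsilon=\min\{c,\ \mathcal L\delta_0,\ \mathcal L(\delta_1-\delta_0)\}.$$
Apply $u=k(\hat x)$ until the first time $t_s$ at which $h(\hat x)\le-\mathcal L\delta_0$. From then on, run the controller of Theorem 1 with $k_d=k$ and $\tau=1$. This composite controller is well posed.

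If $\delta<\delta_0$, Lemma 1(2) gives $h(x)\ge0$. Then $h(\hat x)>-\mathcal L\delta_0$, so the switch never occurs.

Let $\delta\ge\delta_0$. Up to and including $t_s$, we have $h(x)\ge0$ if $\delta\le\delta_1$, and $h(x)\ge-\mathcal L\delta_0-\mathcal L\delta$ if $\delta>\delta_1$. In both cases $h(x)\ge-2\mathcal L\delta+\varepsilon$. After $t_s$, (10) gives:
$$h(x)\ge\min\{c-4\mathcal L\delta,\ h(x(t_s))-2\mathcal L\delta\}-\varepsilon\ge-4\mathcal L\delta . \qquad ∎$$

### 3.3 Extensions

The Lipschitz condition is needed only to make the bound linear.

**Corollary 1.** *Under Assumption 1 alone, the Problem is solvable.*

**Proof.** By compactness, choose $0=\beta_0<\beta_1<\cdots\to\infty$ with $S_{\beta_i}+B_1\subset S_{\beta_{i+1}}$. Take $\phi\in\mathcal K_\infty^e$ with $\phi(-\beta_i)=-i$, and put $\tilde h=\min\{0,\phi\circ h\}$. Since $h$ is liftable to $0$, so is $\tilde h$.

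Let $\|x-y\|\le\delta$ and $i=\lceil-\tilde h(x)\rceil$. Then $y\in S_{\beta_{i+\lceil\delta\rceil}}$, so $\tilde h(y)\ge\tilde h(x)-\delta-2$. By symmetry, (2) implies (6) for $\tilde h$, with $\mathcal L=1$ and with $\delta+2$ in place of $\delta$.

Apply the controller $k$ of Lemma 1 until $\tilde h(\hat x)\le-2$. Then switch to the controller of Theorem 1 for $\tilde h$, with $c=0$ and $\varepsilon=1$. If $\delta\le\min\{1,\delta_1\}$, then $x\in S$ and $\tilde h(\hat x)\ge-1$, so there is no switch. For any $\delta$ we have $\tilde h(x)\ge-\delta-4\ge-2(\delta+2)$ up to the switch. By (10), $\tilde h(x)\ge-4\delta-9$ after it. ∎

For bracket-generating systems, neither a CBF nor a relative degree is needed. Proposition 1(2) and Theorem 1 give the following.

**Corollary 2.** *Let $g$ be smooth and bracket generating, let $f$ be any locally Lipschitz drift, let $C$ be non-empty and compact, and let $\varepsilon,\tau>0$. There is a well-posed controller such that, for every $\delta$, closed-loop solutions with uncertainty $\delta$ satisfy:*
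$$\mathbf d(x(t),C)\le3^{-\lfloor t/\tau\rfloor}\,\mathbf d(x_0,C)+4\delta+\varepsilon .$$

Taking $C=\{0\}$, every such system can be made globally practically input-to-state stable with respect to measurement errors, with gain four.

Constraints of relative degree two can be treated by turning the state uncertainty into an actuation error for a reduced model. Consider $x=(q,w)$ and:
$$\dot q=f_0(q)+g_0(q)w,\qquad\dot w=f_1(q,w)+g_1(q,w)u, \tag{12}$$
where all functions are locally Lipschitz and $g_1$ has full row rank everywhere.

**Corollary 3.** *Let $h_0(q)$ be $C^1$ with compact super-level sets. Let $k_0$ be globally $\mathcal L_0$-Lipschitz and satisfy (3) for $(f_0,g_0,h_0)$. Put $\mathcal L=\sqrt{1+\mathcal L_0^2}$ and let $\varepsilon>0$. There is a well-posed controller for (12) such that, for every $\delta$, closed-loop solutions with uncertainty $\delta$ and $h_0(q(0))\ge0$ are bounded and satisfy:*
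$$h_0(q(t))\ge\alpha^{-1}\!\left(-\frac{[\bar d-\gamma_1]_+^2}{4\gamma_2}\right),\qquad\bar d=\|w(0)-k_0(q(0))\|+4\mathcal L\delta+\varepsilon .$$

**Proof.** The function $h=-\|w-k_0(q)\|$ is $\mathcal L$-Lipschitz. In (4) the component $q$ is constant, and a continuous input moves $w$ along the segment to $k_0(q)$. After piecewise constant approximation, this shows that $h$ is liftable to $0$. Theorem 1 gives $\|w-k_0(q)\|\le\bar d$, and Lemma 1(1) gives the bound on $h_0$. Hence $q$ is bounded, and so is $w$. ∎

This guarantee does not depend on $f_1$ or $g_1$. Actuation errors and unmatched disturbances can also be added without changing the constant.

**Corollary 4.** *For any $\Gamma>0$, the controller of Theorem 1 can be chosen so that (10) also holds for:*
$$\dot x=f(x)+g(x)(u+d_1)+d_2,$$
*whenever (6) holds and $d_1,d_2$ are measurable with $\|d_1\|,\|d_2\|\le\Gamma\delta$.*

**Proof.** The drift enters the estimates only through $M$ and $M'$, which are used only when $\delta\le\Delta$ and $\delta\le\Delta'$, respectively. Increase $M$ by $(1+\max\|g\|)\Gamma\Delta$ and $M'$ by $(1+\max\|g\|)\Gamma\Delta'$, with the maxima taken over the corresponding balls. ∎

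Disturbances of any unknown size $\bar d$ are thus covered, with $\max\{\delta,\bar d/\Gamma\}$ in place of $\delta$.

### 3.4 Optimality

**Theorem 3.** *For every $\lambda<4$ there are a smooth system (1) on $\mathbb R^6$, a smooth $1$-Lipschitz function $h$ satisfying Assumption 1, and $\delta>0$ with the following property. Every controller, including one designed for this $\delta$, has a closed-loop solution with $x_0\in S$ and uncertainty $\delta$ along which $h(x(t))<-\lambda\delta$ at some time.*

The construction hides two signs in the state. The first sign costs a violation of about $2\delta$ before it can be detected. A barrier then rises across the way back. Which part of it is passable depends on the second sign, and finding out costs another $2\delta$.

**Proof.** *The landscape.* Fix $\kappa\in(0,1)$. Let $\chi$ be smooth and non-decreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. For $\theta\in\mathbb R$ and $w\in\mathbb R^2$, with $w^*=(-2,-2)$, define:
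$$\begin{aligned}\Phi(\theta,w)={}&2\chi(\theta)\chi(w_1+2)+2\chi(\theta-1)\chi(1-w_1^2)\chi(w_2+1)\\&+2\chi(\theta-2)\chi(w_1+1)+\kappa\Big(\sqrt{1+\|w-w^*\|^2}-1\Big).\end{aligned}$$
Then $\Phi\ge0$ and $\Phi(0,0)=2\kappa$. For $p\in\{\pm1\}^2$ and $U\in\mathbb R^2$, write $pU=(p_1U_1,p_2U_2)$. We use three properties.

(a) *$\nabla_w\Phi\ne0$ wherever $\Phi>0$.* The derivative $\partial_{w_2}\Phi$ has the sign of $w_2+2$. On the line $w_2=-2$ the second term vanishes, and $\partial_{w_1}\Phi$ has the sign of $w_1+2$. The only critical point is therefore $w^*$, where $\Phi=0$.

(b) *If $\theta\le2$ or $p_1=p_1'$, then $|\Phi(\theta,pU)-\Phi(\theta,p'U)|\le2+6\kappa$.* Since $\|pU-w^*\|=\|U-pw^*\|$, the fourth terms differ by at most $2\kappa\|w^*\|<6\kappa$. Each of the other terms lies in $[0,2]$, and at most one of them differs. If $p_1=p_1'$, only the second can differ. If $\theta\le2$, the third vanishes, the first agrees when $|U_1|\le1$, and the second vanishes when $|U_1|\ge1$.

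(c) *$\Phi\ge4$ if $\theta\ge2$, $w_1=0$ and $w_2\ge0$, and also if $\theta=3$ and $w_1\ge0$.* This follows by substitution.

*The system.* Let $\xi=(w,p,\theta)\in\mathbb R^5$ and consider the compact set:
$$K=\{\xi:\ p\in\{\pm1\}^2,\ 0\le\theta\le3,\ \Phi(\theta,w)\le4\}.$$
By (a), we can choose $\mu>0$ such that $\mu\|\xi\|\le\kappa$ on $K$, and $\mu^2\|w\|<\Phi\|\nabla_w\Phi\|$ on $K\cap\{\Phi\ge\kappa\}$.

The state is $x=(z,\mu\xi)\in\mathbb R^6$. Let $\Sigma=\{(\Phi(\theta,w),\mu\xi):\xi\in K\}$, and let $\psi$ be a smooth function whose zero set is $\Sigma$. The dynamics are:
$$\dot\theta=1,\qquad\dot p=0,\qquad\dot w_i=p_iu_i,\qquad\dot z=\partial_\theta\Phi+\sum_{i=1}^2p_i\,\partial_{w_i}\Phi\,u_i,$$
with a term $\psi(x)u'$ added to $\dot x$, where $u'\in\mathbb R^6$ is a further input. Let:
$$h(x)=3\kappa-\sqrt{\kappa^2+\|x\|^2}.$$
This function is smooth and $1$-Lipschitz, with compact super-level sets.

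To check Assumption 1, let $h(x)\le0$, i.e., $\|x\|^2\ge8\kappa^2$. If $x\notin\Sigma$, then $u'$ acts in every direction, so $L_gh\ne0$. If $x\in\Sigma$, then $z=\Phi\ge\kappa$. The components of $L_gh$ corresponding to $u_1$ and $u_2$ are non-zero multiples of the components of $\Phi\nabla_w\Phi+\mu^2w$. This vector is non-zero by the choice of $\mu$.

*The estimate.* Fix a controller. For the input it produces, let:
$$U(t)=\int_0^t(u_1,u_2)\,d\sigma,\qquad z^p(t)=\min\{4,\Phi(t,pU(t))\}.$$
On $[0,2)$, call all four values of $p$ *active*. At time $2$, choose $p_1^*$ with $p_1^*U_1(2)\ge0$. On $[2,3)$, only the two values with $p_1=p_1^*$ are active. Let $y(t)$ be the midpoint of the smallest and largest active $z^p(t)$. By (b), $|y-z^p|\le1+3\kappa$ for every active $p$.

Let $\hat x=(\hat z,0)$, where $\hat z$ is held constant between resets. It is reset to $y$ at times $0$ and $2$, and whenever $|y-\hat z|$ reaches $\kappa$. We set $\hat x=0$ from time $3$ on.

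This defines $\hat x$ recursively. After a reset, the controller's response to the held estimate determines the next reset time. By causality, changing the estimate from that time on does not alter the earlier input.

The resets cannot accumulate at a time $t_\infty\le3$. If they did, extending $\hat x$ by zero from $t_\infty$ on would give a bounded right-continuous estimate, and hence an input that is integrable on $[0,t_\infty]$. Then $U$ and $y$ would have left limits at $t_\infty$, although $y$ changes by $\kappa$ between consecutive resets.

*The solution.* Let $t^*$ be the first time in $[2,3]$ with $U_1=0$, or $t^*=3$ if there is none. Choose $p_2^*$ with $p_2^*U_2(t^*)\ge0$. By (c), $\Phi(t^*,p^*U(t^*))\ge4$. Let $t^\dagger\le t^*$ be the first time at which $\Phi(t,p^*U(t))=4$.

On $[0,t^\dagger]$, the curve:
$$x(t)=\big(z^{p^*}(t),\ \mu\,(p^*U(t),p^*,t)\big)$$
lies in $\Sigma$, where $\psi=0$. It therefore solves the system, whatever the value of $u'$. It starts in $S$, because $\|x(0)\|^2\le5\kappa^2$. Since $p^*$ is active throughout, on $[0,t^\dagger)$ we have:
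$$\|\hat x-x\|\le\kappa+(1+3\kappa)+\kappa=:\delta .$$
Finally, $h(x(t^\dagger))<3\kappa-4$, and by continuity the same holds just before $t^\dagger$. It remains to choose $\kappa$ so small that $4-3\kappa>\lambda(1+5\kappa)$. ∎

## 4 Comparison to R-CBFs

For a globally $\mathcal L_k$-Lipschitz controller satisfying (3), Corollary 1 of [9] guarantees, from $S$:
$$h\ge\alpha^{-1}\big(-[\mathcal L_k\delta-\gamma_1]_+^2/(4\gamma_2)\big).$$
That result needs no relative degree condition, and its controller is far simpler than the one constructed here. However, it depends on the dynamics through $\mathcal L_k$, and a suitable controller may not exist. The following example shows that this limitation is shared by every static design.

**Example 1.** Let $\ell\ge2$, let $x=(z,y)\in\mathbb R\times\mathbb R^2$, and let $J$ be the rotation by $\pi/2$. Consider the polynomial system with inputs $u\in\mathbb R^2$ and $u'\in\mathbb R^3$:
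$$\begin{pmatrix}\dot z\\ \dot y\end{pmatrix}=\begin{pmatrix}1+y^\top u\\ \ell\,(y^\top u)\,Jy\end{pmatrix}+\big(\|y\|^2-\ell^{-2}\big)u',\qquad h(x)=\sqrt2-\sqrt{1+\|x\|^2}.$$
The safe set is the unit ball, and $h$ is $1$-Lipschitz. Off the cylinder $\|y\|=1/\ell$ the system is fully actuated. On the cylinder, $h\le0$ implies $z\neq0$, and the $u$-part of $L_gh$ is a non-zero multiple of $zy^\top$. Thus Assumption 1 holds.

The cylinder is invariant under every input. Writing $y=\ell^{-1}(\cos\varphi,\sin\varphi)$ on it, we obtain:
$$\dot\varphi=u_1\cos\varphi+u_2\sin\varphi,\qquad\dot z=1+\dot\varphi/\ell .$$
Under a constant input, $\varphi$ cannot cross an equilibrium, so it changes by at most $\pi$.

Take any static controller and any initial state in $S$ on the cylinder. Let $\hat x$ be the exact state, sampled and held with period $2\pi/\ell$. The input is constant over each period. Hence $z$ increases by at least $\pi/\ell$ per period, while $\|\hat x-x\|\le(3\pi+2)/\ell<12/\ell$. Every static controller therefore has a solution with uncertainty $12/\ell$ along which $h\to-\infty$. Under the same uncertainty, Theorem 2 guarantees $h\ge-48/\ell$.

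Adapting the robustifying terms online does not help either. Start on the cylinder with $h(x_0)=0$ and $z>0$, and let $\hat x=(z,-y)$, an error of $2/\ell$. While $z>0$, any input that satisfies the regular CBF inequality at $\hat x$ gives:
$$\dot z\ge2-\alpha(h(x))\sqrt{1+\|x\|^2}\,/z .$$
Consequently $z(t)\ge z(0)+2t$ along any such solution. On this system, a controller that solves the Problem must sometimes violate the CBF inequality at the estimate.

**Example 2.** The scalar system studied in [9]:
$$\dot x=x(x-1.05)(x+1.05)+(1-x^2)u,\qquad S=[-1,1],$$
does not satisfy Assumption 1, since $g$ vanishes on $\partial S$. However, (4) can move any $x\notin S$ monotonically to within any positive distance of $S$, so $h=1-|x|$ is liftable to $0$. For any $\varepsilon>0$, Theorem 1 gives one controller with $|x(t)|\le1+4\delta+\varepsilon$ for all $x_0\in S$ and all $\delta$.

## 5 Conclusion

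For systems with unconstrained inputs and Lipschitz CBFs satisfying Assumption 1, the optimal worst-case gain from $\mathcal L\delta$ to the safety violation is exactly four. It is attained without knowledge of $\delta$, by a controller that coincides with an R-CBF controller when the error is small. No finite gain is attainable over this class by static feedback. The results do not cover input constraints or general CBFs that are not liftable, and they give no bound on the number of maneuvers required.
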